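# Lazy Block Coordinate Descent under J-Orthogonality Constraints with Optimal Oracle Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Yuan, Wang and Xu gave a variance-reduced Jacobi method for minimizing an average of $N$ smooth functions over $n\times n$ J-orthogonal matrices. It reaches an $\epsilon$-block-stationary point with $\mathcal O(N+\sqrt N\Delta/(\theta\epsilon))$ component gradients, where $\Delta$ is the initial gap and $\theta$ is the proximal weight. Their proof needs bounded iterates and a weight larger than the squared norm of every iterate.

This paper introduces **Lazy-JOBCD**, which reuses one gradient estimate for many Jacobi steps. In their setting it divides the $\sqrt N$ term by at least the order of $\min\{n,1/\epsilon\}$, while the number of Jacobi steps keeps the same order. The analysis covers every $\theta>0$, and it needs no boundedness assumption if the curvature of the block model is doubled. We also prove a matching lower bound for all randomized algorithms, at small $\epsilon$ and in high dimension.

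## 1 Introduction

Let $n$ be even, let $J=\operatorname{diag}(I_p,-I_{n-p})$, and let $\mathcal J\triangleq\{X\in\mathbb R^{n\times n}:X^\top JX=J\}$ be the group of J-orthogonal matrices. We study the problem

$$\min_{X\in\mathcal J}\ f(X)\triangleq\tfrac1N\textstyle\sum_{i=1}^Nf_i(X).\tag{1}$$

Two assumptions are in force.

- (A-i) Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^{n\times n}$ in the Frobenius norm.
- (A-ii) We are given $X^0\in\mathcal J$ and $\Delta>0$ with $f(X^0)-\inf_{\mathcal J}f\le\Delta$.

We write $R\in[1,\infty]$ for a bound on the spectral norm $\|X\|$ over $\{X\in\mathcal J:f(X)\le f(X^0)\}$. The value $R=\infty$ is allowed. A *query* $(i,X)$ returns $f_i(X)$ and $\nabla f_i(X)$.

Problem (1) arises in hyperbolic structural probing and in knowledge graph embedding [1]. The target in [1] is a block stationary point (BS-point), at which no update of two rows improves a quadratic model of $f$. This condition is stronger than criticality.

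### 1.1 Related Work

▶ **Block Coordinate Descent Methods.** Yuan [2] introduced row-wise updates and block stationarity under orthogonality constraints. He, Yuan, Wang and Xu [1] extended both to Problem (1). Their Theorems 4.6 and 4.7 are the best bounds we know for its BS-points.

Their unit of cost is one row of a component gradient. Converted to whole gradients, and to the accuracy measure of Definition 3.1, GS-JOBCD costs $\mathcal O(N\Delta/(\theta\epsilon))$ and VR-J-JOBCD costs $\mathcal O(N+\sqrt N\Delta/(\theta\epsilon))$. The second proof requires $\theta>(1+L^2)\overline X^2$, where $\overline X\ge\sqrt n$ bounds the Frobenius norms of the iterates. It also measures stationarity with the gradient estimate in place of the gradient.

▶ **Methods on Matrix Manifolds.** Han, Jawanpuria and Mishra [3] give coordinate methods on several matrix manifolds, including a variant that reuses a linearization of the objective. A retraction for indefinite constraints appears in [4], and variance reduction on the Stiefel manifold appears in [5, 6]. These works seek critical points. A small Riemannian gradient does not imply approximate block stationarity.

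▶ **Finite-Sum Problems.** Our estimator is a form of PAGE [7]. We apply it to the concave part of a difference-of-convex splitting, as in [8], and bound its variance by a Bregman divergence, as in the analysis of SVRG [9]. Skipping gradient evaluations is the idea of gradient sliding [10]. Recomputing the gradient after long steps is also used in [11].

Peng, Tang and Jia [12] proved that the factor $\sqrt N$ is necessary for unconstrained sums of individually smooth functions. Our auxiliary hard instance uses their idea of spreading each stage over many components. It also uses the chain and radial map of [13] and random owners as in [11].

### 1.2 Contributions

The block model, defined in (4), has curvature $(1+\gamma)L$ with $\gamma\ge0$ and proximal weight $\theta>0$. With $1/0=\infty$, put

$$\chi\triangleq\min\Big\{\frac{LR^2}{\theta}\max\Big\{\epsilon,\frac1{n-1}\Big\},\ \frac1\gamma\Big\},\qquad \psi\triangleq\min\{\sqrt N\,\chi,\ \sqrt{N\chi},\ N\}.\tag{2}$$

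(***i***) Algorithmically: we separate the Jacobi steps from the updates of the gradient estimate (Section 2). A random Jacobi step sees only a $1/(n-1)$ share of the off-diagonal gradient error. The J-orthogonality constraint makes the diagonal error a second-order effect.

(***ii***) Theoretically: the method returns an $\epsilon$-BS-point, certified with the exact gradient, after $\mathcal O(N+\psi\Delta/(\theta\epsilon))$ expected queries (Theorem 4.2). For small $\epsilon$ and large $n$, no algorithm does better (Theorem 4.4).

| Method | Setting | Component gradients |
|---|---|---|
| GS-JOBCD [1] | any $\theta$ | $N\Delta/(\theta\epsilon)$ |
| VR-J-JOBCD [1] | $\theta>(1+L^2)\overline X^2$ | $N+\sqrt N\Delta/(\theta\epsilon)$ |
| Lazy-JOBCD | same as the previous row | $N+\sqrt N\,\frac{LR^2\Delta}{\theta^2}\big(1+\frac1{n\epsilon}\big)$ |
| Lazy-JOBCD | any $\theta$, $\gamma=1$, $R=\infty$ | $N+\sqrt N\Delta/(\theta\epsilon)$ |

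## 2 The Proposed Lazy-JOBCD Algorithm

**Notations.** Let $\Omega$ be the set of two-element subsets of $[n]$. For $B\in\Omega$, let $U_B\in\mathbb R^{n\times2}$ consist of the corresponding columns of $I_n$, and let $\mathcal J_B\triangleq\{V:V^\top J_{BB}V=J_{BB}\}$. At a point $X\in\mathcal J$, define

$$D_B(V)\triangleq U_B(V-I)U_B^\top X,\qquad \mathcal P_B(V)\triangleq\tfrac\theta2\|V-I\|_F^2+\tfrac{\gamma L}2\|D_B(V)\|_F^2,\tag{3}$$

$$\mathcal G(V;X,B)\triangleq f(X)+\langle\nabla f(X),D_B(V)\rangle+\tfrac L2\|D_B(V)\|_F^2+\mathcal P_B(V).\tag{4}$$

For $\gamma=0$, this is the model of [1] with $\mathbf H=LI$ and $\mathbf Q=\underline{\mathbf Q}$.

For disjoint pairs $B$ and matrices $V_B\in\mathcal J_B$, the matrix $X+\sum_BD_B(V_B)$ is a product of J-orthogonal matrices, so it is feasible. A uniform perfect matching of $[n]$ contains each pair with probability $1/(n-1)$.

▶ **Splitting the Objective.** Let $h_i\triangleq\frac L2\|\cdot\|_F^2-f_i$, and let $h$ be the average of the $h_i$. Define

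$$\beta(X,Z)\triangleq h(X)-h(Z)-\langle\nabla h(Z),X-Z\rangle,\qquad \mathcal Q_W(X)\triangleq\tfrac L2\|X\|_F^2-\langle W,X\rangle .$$

For fixed $Z$, the function $f+\beta(\cdot,Z)$ differs from $\mathcal Q_{\nabla h(Z)}$ by a constant.

Each $h_i$ is convex with a $2L$-Lipschitz gradient. The co-coercivity inequality [14, Theorem 2.1.5] therefore gives

$$\tfrac1N\textstyle\sum_i\|\nabla h_i(X)-\nabla h_i(Z)\|_F^2\le4L\,\beta(X,Z).\tag{5}$$

▶ **Sensitivity of a Jacobi Step.** Write $\eta\triangleq\theta\epsilon$ and $u(E)\triangleq\chi\|E\|_F^2/L$. The next lemma bounds the effect of a gradient error $E$ on every block update, including reflections and large hyperbolic rotations.

**Lemma 2.1.** (Proof in Appendix A) *Let $\chi<\infty$, $X\in\mathcal J$, $\|X\|\le R$ and $E\in\mathbb R^{n\times n}$. There are numbers $a_B(E)\ge0$ with $\frac1{n-1}\sum_{B\in\Omega}a_B(E)\le4u(E)$ such that, for all $B\in\Omega$ and $V\in\mathcal J_B$,*

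$$|\langle E,D_B(V)\rangle|\le a_B(E)+\big(\tfrac14+\tfrac{2u(E)}\eta\big)\mathcal P_B(V).$$

▶ **The Main Algorithm.** The state consists of the iterate $X$, an anchor $Z$, and an estimate $W$ of $\nabla h(Z)$. The block subproblem minimizes

$$\mathcal T_B(V)\triangleq\mathcal Q_W(X+D_B(V))-\mathcal Q_W(X)+\tfrac12\mathcal P_B(V)$$

over $\mathcal J_B$. This is a positive definite quadratic in a $2\times2$ matrix, so the breakpoint searches of [1, 2] apply. For $\chi<N$, set

$$q\triangleq\psi/N<1,\qquad b\triangleq\lceil40\chi/q\rceil,\qquad\pi\triangleq\min\{1,\chi\}.$$

> **Algorithm 1: Lazy-JOBCD**
>
> **Init.:** Set $(X,Z,W)=(X^0,X^0,\nabla h(X^0))$ and store this state. Then repeat the following steps.
>
> **(S1)** Draw a uniform perfect matching. For each of its pairs $B$, compute $V_B\in\arg\min_{\mathcal J_B}\mathcal T_B$, breaking ties by a fixed rule. Put $Y=X+\sum_BD_B(V_B)$ and $P=\sum_B\mathcal P_B(V_B)$.
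>
> **(S2)** With probability $\rho=\min\{1,q(1+P/\eta)\}$, set $W\leftarrow\nabla h(Z)$.
>
> **(S3)** If $\mathcal Q_W(Y)\le\mathcal Q_W(X)$, set $X\leftarrow Y$. If now $\|X\|>R$, restore the initial state.
>
> **(S4)** With probability $\pi$, draw independent uniform indices $i_1,\dots,i_b$, set $W\leftarrow W+\frac1b\sum_j(\nabla h_{i_j}(X)-\nabla h_{i_j}(Z))$, and set $Z\leftarrow X$.

For $\chi\ge N$ we use the *exact variant*: each iteration sets $W=\nabla h(X)$, performs (S1), and accepts $Y$. Superscript $t$ refers to iteration $t$, and $(X^t,Z^t,W^t)$ is the state at its start.

## 3 Optimality Analysis

**Definition 3.1.** ($\epsilon$-BS-point [1]) A point $X\in\mathcal J$ is an $\epsilon$-BS-point if

$$\mathcal E(X)\triangleq\tfrac1{n-1}\textstyle\sum_{B\in\Omega}\operatorname{dist}\big(I_2,\ \arg\min_{V\in\mathcal J_B}\mathcal G(V;X,B)\big)^2\le\epsilon .$$

This is the Jacobi measure of [1], an average over perfect matchings, evaluated with the exact gradient. It equals $n/2$ times their Gauss–Seidel measure.

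To a state $(X,Z,W)$ we attach the quantities

$$u\triangleq u(W-\nabla h(Z)),\qquad\delta_B\triangleq-\min_{\mathcal J_B}\mathcal T_B\ge0,\qquad\bar\delta\triangleq\tfrac1{n-1}\textstyle\sum_{B\in\Omega}\delta_B,$$

$$\Theta\triangleq u+\tfrac\chi2\beta(X,Z)+\bar\delta\cdot\mathbf 1\{u\le\eta/8\}.$$

Block minimizers can jump under a small change of the gradient. Since $\mathcal T_B$ carries only half of the penalty, $\Theta$ still detects every failure of approximate block stationarity.

**Lemma 3.2.** (Proof in Appendix B.1) *If $\chi<\infty$, $\|X\|\le R$ and $\mathcal E(X)>\epsilon$, then $\Theta\ge\eta/2048$.*

The lower bound needs an estimate in the opposite direction. Let $\Sigma_B=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ if $J_{BB}$ is definite, and $\Sigma_B=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ otherwise.

**Lemma 3.3.** (Proof in Appendix B.2) *Let $\mathcal A$ be a positive definite operator on $\mathbb R^{2\times2}$. Every minimizer $V$ of $\langle S,V-I\rangle+\frac12\langle V-I,\mathcal A(V-I)\rangle$ over $\mathcal J_B$ satisfies*

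$$\|V-I\|_F\ge\frac{|\langle S,\Sigma_B\rangle|}{\|S\|_F+3\|\mathcal A\|}.$$

## 4 Convergence Analysis

### 4.1 Global Convergence

We use the potential $\Phi\triangleq f(X)+\beta(X,Z)+5u/q$. It satisfies $\Phi\ge f(X)$ and $\Phi^0=f(X^0)$. Let $\mathbb E_t$ denote expectation given the history before iteration $t$.

**Lemma 4.1.** (Proof in Appendix C.1) *For $\chi<N$,*

$$\mathbb E_t[\Phi^t-\Phi^{t+1}]\ge u^t+\bar\delta^t\mathbf 1\{u^t\le\eta/8\}+\tfrac\chi2\mathbb E_t[\beta(X^{t+1},Z^{t+1})]+\tfrac\eta{4q}\mathbb E_t[\rho^t-q].$$

The output rule is as follows. Let $T=\lceil4096\Delta/\eta\rceil$. Stop at a uniformly random $t\in\{0,\dots,T-1\}$ and compute $\mathcal E(X^t)$ with one full gradient. Return $X^t$ if $\mathcal E(X^t)\le\epsilon$, and otherwise start an independent run.

**Theorem 4.2.** (Proof in Appendix C.2) *Assume (A-i) and (A-ii). Let $\theta,\epsilon>0$, $\gamma\ge0$ and $R\in[1,\infty]$.*

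(***a***) *In an infinite run, the expected number of indices $t$ with $\mathcal E(X^t)>\epsilon$ is at most $2048\Delta/(\theta\epsilon)$.*

(***b***) *With the output rule, Lazy-JOBCD returns an $\epsilon$-BS-point almost surely. In expectation it uses $\mathcal O(1+\Delta/(\theta\epsilon))$ Jacobi steps, at most two evaluations of $\mathcal E$, and*

$$\mathcal O\Big(N+\frac{\Delta}{\theta\epsilon}\min\{\sqrt N\,\chi,\ \sqrt{N\chi},\ N\}\Big)$$

*queries. The hidden constants are absolute.*

VR-J-JOBCD uses the *scalar model*

$$f(X)+\langle\nabla f(X),D_B(V)\rangle+\tfrac\vartheta2\|V-I\|_F^2,\tag{6}$$

and its analysis requires $\vartheta>(1+L^2)\overline X^2\ge2L\overline X^2$. The following corollary gives a direct comparison.

**Corollary 4.3.** (Proof in Appendix C.2) *Define $\mathcal E$ by the model (6), with $\vartheta\ge2LR^2$, and let $\epsilon\le1$. Then Lazy-JOBCD with $\theta=\vartheta/2$ and $\gamma=0$ returns an $\epsilon$-BS-point after*

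$$\mathcal O\Big(N+\sqrt N\,\frac{LR^2\Delta}{\vartheta^2}\Big(1+\frac1{n\epsilon}\Big)\Big)$$

*expected queries.*

**Remarks.** (***i***) If the iterates are assumed to have spectral norm at most $R\le\overline X$, as in [1], the reset in (S3) never occurs and no bound on the level set is needed.

(***ii***) Corollary 4.3 improves the $\sqrt N$ term of [1, Theorem 4.7] by a factor of order at least $(\overline X/R)^2\min\{n,1/\epsilon\}$. This is at least of order $n^2$ when $R=\mathcal O(1)$ and $\epsilon\le1/n$. For $\epsilon\ge1/n$, the bound does not depend on $\epsilon$.

(***iii***) For $\gamma=1$ we have $\chi\le1$, even if $R=\infty$. The rate of [1] then holds for every $\theta>0$, without coercivity and without bounds on the iterates, gradients or variance.

(***iv***) The proofs remain valid with the Frobenius norm in the definition of $R$ and in (S3). An iteration then costs $\mathcal O(n^2)$ operations apart from forming gradients.

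### 4.2 A Matching Lower Bound

For $\epsilon\le1/(n-1)$, the bound in Theorem 4.2 depends on $\Delta$ and $\epsilon$ only through $\tau=\Delta/(\theta\epsilon)$. All three of its branches are sharp.

**Theorem 4.4.** (Proof in Appendices C.3 and C.4) *There are absolute constants $c_0,c_1>0$ with the following property. Let $1\le p<n$, $R\in[2,\infty]$, $0\le\gamma\le\theta/L$ and $\tau>0$. Put $\chi=\min\{LR^2/((n-1)\theta),1/\gamma\}$, define $\psi$ by (2), and let $\Lambda=N+\tau\psi$. Suppose that*

$$\tau\min\{1,\chi\}\ge c_0\qquad\text{and}\qquad n\ge c_0\Lambda^5 .$$

*Then for every sufficiently small $\epsilon$, with $\Delta=\tau\theta\epsilon$, every randomized algorithm making at most $c_1\Lambda$ queries fails to output an $\epsilon$-BS-point with probability greater than $1/2$ on some instance with parameters $(L,\Delta,R)$.*

*The same holds for the scalar model in the setting of Corollary 4.3.*

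Here the algorithm may query infeasible matrices and may output any point of $\mathcal J$.

## 5 Conclusions

Reusing gradient estimates lowers the oracle complexity of block coordinate descent under J-orthogonality constraints, and the analysis removes the restriction on the proximal weight. At small $\epsilon$ and in high dimension, the single parameter $\chi$ determines the optimal number of queries per Jacobi step.

The gain concerns gradient queries; the number of Jacobi steps has the same order as in [1]. We treat the isotropic majorant $\mathbf H=LI$ only. The threshold on $\epsilon$ in Theorem 4.4 depends on the other parameters, and we do not claim optimality above it.

# Appendix

Appendices A, B and C contain the proofs for Sections 2, 3 and 4, respectively.

## A Proof for Section 2

*Proof of Lemma 2.1.* Suppose first that $\chi=1/\gamma$. Take $a_B(E)=\frac2{\gamma L}\|U_B^\top E\|_F^2$. Each row belongs to $n-1$ pairs, so $\frac1{n-1}\sum_Ba_B(E)=2u(E)$. Young's inequality gives

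$$|\langle E,D_B(V)\rangle|\le a_B(E)+\tfrac{\gamma L}8\|D_B(V)\|_F^2\le a_B(E)+\tfrac14\mathcal P_B(V).$$

Otherwise $\chi$ equals the first term in (2). Put $S=EX^\top$ and $A=V-I$. Then $\|S\|_F\le R\|E\|_F$ and $\langle E,D_B(V)\rangle=\langle S_{BB},A\rangle$.

*Off-diagonal entries.* For $B=\{i,j\}$, take $a_B(E)=\frac4\theta(S_{ij}^2+S_{ji}^2)$. Then

$$\tfrac1{n-1}\textstyle\sum_Ba_B(E)\le\frac{4R^2\|E\|_F^2}{(n-1)\theta}\le4u(E).$$

By Young's inequality, the off-diagonal entries contribute at most $a_B(E)+\frac\theta{16}\|A\|_F^2\le a_B(E)+\frac18\mathcal P_B(V)$ in absolute value.

*Diagonal entries.* The constraint on $V$ reads $J_{BB}A+A^\top J_{BB}=-A^\top J_{BB}A$. Its diagonal gives

$$|A_{11}|+|A_{22}|\le\tfrac12\|A\|_F^2\le\mathcal P_B(V)/\theta .$$

The diagonal entries therefore contribute at most $\zeta\mathcal P_B(V)$, where $\zeta=R\|E\|_F/\theta$. Since $\chi\ge LR^2\epsilon/\theta$, we have $\zeta^2\le u(E)/\eta$. Hence $\zeta\le\frac18+2\zeta^2\le\frac18+2u(E)/\eta$. Adding the two contributions proves the lemma. ∎

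## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

We may assume $u+\frac\chi2\beta(X,Z)<\eta/2048$. Let $E=W-\nabla h(X)$. By (5) and Jensen's inequality,

$$u(E)\le2u+8\chi\beta(X,Z)<\eta/128.$$

Let $V_B^*$ minimize $\mathcal G(\cdot;X,B)$. We use only the inequality

$$\mathcal G(V_B^*;X,B)\le f(X).\tag{7}$$

Since $\nabla\mathcal Q_W(X)=\nabla f(X)-E$, we derive

$$\delta_B\ge-\mathcal T_B(V_B^*)\overset{①}{\ge}\tfrac12\mathcal P_B(V_B^*)+\langle E,D_B(V_B^*)\rangle\overset{②}{\ge}\tfrac18\mathcal P_B(V_B^*)-a_B(E),\tag{8}$$

where step ① uses (7), and step ② uses Lemma 2.1 with $u(E)<\eta/128$.

Summing over $B$ gives $\bar\delta\ge\frac\theta{16}\mathcal E(X)-4u(E)\ge\eta/32$. Since $u\le\eta/8$, it follows that $\Theta\ge\eta/32$. ∎

### B.2 Proof of Lemma 3.3

The claimed lower bound is at most $\sqrt2$. We may therefore assume $\|V-I\|_F\le\sqrt2$, so that $\|V\|_F\le3$.

The curve $s\mapsto Ve^{s\Sigma_B}$ lies in $\mathcal J_B$. Optimality gives $\langle S+\mathcal A(V-I),V\Sigma_B\rangle=0$, that is,

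$$\langle S,\Sigma_B\rangle=-\langle S,(V-I)\Sigma_B\rangle-\langle\mathcal A(V-I),V\Sigma_B\rangle .$$

The matrix $\Sigma_B$ is orthogonal, so the right side has absolute value at most $(\|S\|_F+3\|\mathcal A\|)\|V-I\|_F$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

Every random variable in a finite run takes finitely many values, so all expectations exist. We drop the index $t$ and put $E=W-\nabla h(Z)$.

**Steps (S1)–(S3).** Condition on the matching. Let $\delta$ and $a$ be the sums of $\delta_B$ and $a_B(E)$ over its pairs. Define $\bar P\triangleq\eta(\rho-q)/q$. Then $0\le\bar P\le P$, and $\bar P=P$ if $\rho<1$.

Moving from $X$ to $Y$ decreases $f+\beta(\cdot,Z)$ by

$$\nu\overset{①}{=}\delta+\tfrac12P-\langle E,Y-X\rangle\overset{②}{\ge}\delta-a+\big(\tfrac14-\tfrac{2u}\eta\big)P,\tag{9}$$

where step ① uses that $\mathcal Q_W$ is separable over rows, and step ② uses Lemma 2.1.

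If (S2) does not recompute $W$, then $Y$ is accepted and $\Phi$ decreases by $\nu$. If it does, then $u$ becomes zero and $Y$ is accepted exactly when $\nu\ge0$. The expected decrease is thus

$$\Xi=5u(1+\bar P/\eta)+\rho\max\{\nu,0\}+(1-\rho)\nu .$$

There are two cases.

- If $\rho<1$ or $u\le\eta/8$, then (9) remains true with $\bar P$ in place of $P$ in its last expression. Hence $\Xi\ge5u+\delta-a+\bar P/4$.
- If $\rho=1$ and $u>\eta/8$, then $\Xi\ge5u+5\bar P/8$.

In both cases,

$$\Xi\ge5u-a+\delta\,\mathbf 1\{u\le\eta/8\}+\bar P/4 .$$

Averaging over the matching turns $\delta$ into $\bar\delta$ and $a$ into at most $4u$. This gives the first, second and fourth terms of the lemma.

A reset can only decrease $\Phi$, because $\|X\|>R$ implies $\Phi\ge f(X)>f(X^0)=\Phi^0$. It also ensures that every iteration starts with $\|X\|\le R$.

**Step (S4).** Let $\beta$ be the value of $\beta(X,Z)$ just before this step. If the update is made, this term drops to zero. The estimation error gains a centered term, whose second moment is at most $4L\beta/b$ by (5). So $5u/q$ increases in expectation by at most $20\chi\beta/(qb)\le\beta/2$.

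The expected decrease in (S4) is therefore at least $\pi\beta/2\ge\frac\chi2(1-\pi)\beta$. Since $(1-\pi)\beta$ is the conditional mean of $\beta(X^{t+1},Z^{t+1})$, this is the third term. ∎

### C.2 Proofs of Theorem 4.2 and Corollary 4.3

**Part (a).** Let $\chi<N$. Sum Lemma 4.1 over $t$, using $\beta(X^0,Z^0)=0$ and $\Phi\ge\inf_{\mathcal J}f$. This gives

$$\textstyle\sum_{t\ge0}\mathbb E[\Theta^t]+\frac\eta{4q}\sum_{t\ge0}\mathbb E[\rho^t-q]\le\Delta .\tag{10}$$

All terms are nonnegative, so Lemma 3.2 proves the claim.

In the exact variant, $f(Y)\le f(X)-\delta$. Step ① of (8), with $E=0$, gives $\bar\delta\ge\theta\mathcal E(X)/4$. The expected number of indices with $\mathcal E(X^t)>\epsilon$ is then at most $4\Delta/\eta$.

**Part (b).** By (a), each run succeeds with probability at least $1/2$. The runs are independent, so the expected total cost is at most twice that of one run.

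Let $\chi<N$. If $\chi\le1$, then $\pi=\chi$ and $b=\lceil40\sqrt N\rceil$. If $\chi>1$, then $\pi=1$ and $b=\lceil40\sqrt{N\chi}\rceil$. In both cases $\pi b\le41\psi$. By (10), the expected number of queries in one run is at most

$$2N+N(qT+4q\Delta/\eta)+2\pi bT\le2N+84\psi T .$$

A run of the exact variant uses at most $N(T+1)$ queries, and there $\psi=N$. Since $\psi\le N$, both bounds are $\mathcal O(N+\psi\Delta/\eta)$. ∎

**Corollary 4.3.** For $\|X\|\le R$ we have $\frac L2\|D_B(V)\|_F^2\le\frac\vartheta4\|V-I\|_F^2$. Hence the model (6) dominates (4) with $\theta=\vartheta/2$ and $\gamma=0$, and the two agree at $V=I$.

The minimizers of (6) therefore satisfy (7), which is the only property used above. Apply Theorem 4.2 with $\chi=\frac{2LR^2}{\vartheta}\max\{\epsilon,\frac1{n-1}\}\le1$. ∎

### C.3 An Auxiliary Unconstrained Instance

We say that a differentiable function $F$ has *curvature in $[a,a']$* if

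$$\tfrac a2\|z-y\|^2\le F(z)-F(y)-\langle\nabla F(y),z-y\rangle\le\tfrac{a'}2\|z-y\|^2\quad\text{for all }y,z.$$

Curvature in $[-L,L]$ is equivalent to having an $L$-Lipschitz gradient.

**Lemma C.1.** *Consider integers $K,M$ in either of two cases:*

- *(I) $K\ge2$ is even, $1\le M\le N$, and $\kappa=N/M$;*
- *(II) $K=M=\kappa=1$.*

*Put $m=\sqrt M$, $\lambda=1/(6m)$ and $g=1/(192m)$, and let $d\ge10^6(NK)^5$. There is a finitely supported distribution of functions $F_1,\dots,F_N$ on $\mathbb R^d$, with average $F$, such that:*

(***a***) *each $F_i$ has curvature in $[-160\kappa,80]$;*

(***b***) *$F(0)=0$, $F(y)\ge\frac\lambda2\|y\|^2-\frac{\sqrt K}m\|y\|$, and $\|\nabla F(y)-\lambda y\|\le21\sqrt K$;*

(***c***) *any algorithm making at most $NK/256$ queries outputs $y$ with $\|\nabla F(y)\|<g$ with probability less than $1/2$.*

*Proof.* By conditioning on its random seed, we may take the algorithm to be deterministic.

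In case (II), draw $i^*\in[N]$ and $j^*\in[d]$ uniformly and independently. Set $F_i(y)=\frac\lambda2\|y\|^2-Ny_{j^*}\mathbf 1\{i=i^*\}$. Parts (a) and (b) are immediate. The algorithm queries $i^*$ with probability at most $1/256$. A fixed output succeeds for at most one value of $j^*$. The success probability is thus at most $1/256+1/d$.

We now treat case (I).

**Construction.** There are $K$ stages, each with $M$ slots $(k,j)$. Place the slots at coordinates of $\mathbb R^d$ by a uniform random injection, and write $y_{k,j}$ for the corresponding entries of $y$. Independently for each stage, assign its slots to $M$ distinct uniformly random *owners* in $[N]$.

Let $\phi(t)=\int_0^t\min\{1,\max\{0,v\}\}\,dv$. Set $\alpha_0=8$ and $\omega_0=0$. For $k\ge1$, set

$$\alpha_k(y)=\tfrac8M\textstyle\sum_j\phi(my_{k,j}-1),\qquad\omega_k(y)=\tfrac8M\sum_j\phi(my_{k,j}-2).$$

Let $A_k=\alpha_k-\omega_k$. For $k\ge1$ we have $A_k=\frac8M\sum_js(my_{k,j})$, where $s(t)=\phi(t-1)-\phi(t-2)$. The function $s$ equals $0$ for $t\le1$, equals $1$ for $t\ge3$, and satisfies $0\le s'\le1$. Define

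$$\Psi_k(y,z)=\omega_k(y)+\phi(A_k(y)+z-3),$$

$$G_0(y)=\sum_{k=1}^K\Psi_{k-1}(y,0),\qquad G_i(y)=\frac NM\sum_{(k,j)\text{ owned by }i}\Psi_{k-1}(y,y_{k,j}).$$

Let $r_0=132N\sqrt K$ and $t=\|y\|/r_0$. Put $\sigma(y)=a(t)y$, where $a(t)=1$ for $t\le1$ and $a(t)=2/t-1/t^2$ otherwise. Finally, set

$$F_i(y)=\tfrac\lambda2\|y\|^2+G_0(\sigma(y))-G_i(\sigma(y)).$$

**Part (a).** The functions $\alpha_k$ and $\omega_k$ are convex with $8$-Lipschitz gradients. The gradients of $\alpha_k$, $\omega_k$ and $A_k$ have norm at most $8$.

The map $(v,v')\mapsto v+\phi(v'-v)$ is convex and nondecreasing in both arguments, so $\Psi_k$ is convex. Its gradient is a convex combination of $(\nabla\omega_k,0)$ and $(\nabla\alpha_k,1)$, with a $\sqrt{65}$-Lipschitz weight. This gradient therefore has norm at most $9$ and Lipschitz constant at most $8+65=73$.

Each coordinate occurs in at most one term of $G_0$ and at most two terms of $G_i$. Consequently:

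- $G_0$ has curvature in $[0,73]$ and gradient norm at most $8\sqrt K$;
- $G_i$ has curvature in $[0,146\kappa]$ and gradient norm at most $13\kappa\sqrt K$.

We have $\|\sigma(y)\|\le\min\{\|y\|,2r_0\}$. The Jacobian of $\sigma$ is $aI+ta'yy^\top/\|y\|^2$, with eigenvalues in $(0,1]$. It is $(4/r_0)$-Lipschitz, because $|a'|\le1$, $|(ta')'|\le2$ and $|ta'|\le\frac12$ for $t>1$.

Composition with $\sigma$ thus widens each curvature interval above by at most $52\kappa\sqrt K/r_0\le1$ on either side. This proves (a).

**Part (b).** We have $F(y)=\frac\lambda2\|y\|^2-\Pi(\sigma(y))$, where

$$\Pi(y)=\tfrac1M\textstyle\sum_{k,j}\big[\phi(A_{k-1}+y_{k,j}-3)-\phi(A_{k-1}-3)\big].$$

Hence $|\Pi(y)|\le\frac1M\sum_{k,j}|y_{k,j}|\le\sqrt K\|y\|/m$. Also $\Pi=\sum_k\frac1M\sum_j\Psi_{k-1}(y,y_{k,j})-G_0$. The same overlap count gives $\|\nabla\Pi\|\le13\sqrt K+8\sqrt K$. This proves (b).

**A gradient bound.** We claim that

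$$A_K(\sigma(y))\le2\quad\Longrightarrow\quad\|\nabla F(y)\|\ge g.\tag{11}$$

If $\|y\|>r_0$, then (b) gives $\|\nabla F(y)\|\ge\sqrt K\ge g$. Otherwise $\sigma(y)=y$, and

$$\partial_{k,j}F=\lambda y_{k,j}-\tfrac1M\phi'(A_{k-1}+y_{k,j}-3)-\tfrac8ms'(my_{k,j})H_k .$$

Here $H_K=0$, and $H_k=\frac1M\sum_j[\phi'(A_k+y_{k+1,j}-3)-\phi'(A_k-3)]$ for $k<K$.

Let $\zeta$ be the Euclidean norm of the negative parts of all slot variables. If $y_{k,j}<0$, then $\partial_{k,j}F\le\lambda y_{k,j}$. So $\|\nabla F\|\ge\lambda\zeta$, which settles the case $\zeta\ge1/32$.

Suppose $\zeta<1/32$, and take the first $k$ with $A_k<6$. Then $\phi'(A_{k-1}+y_{k,j}-3)=1$ for all $j$, and $H_k\ge-\zeta/m$. More than $M/4$ slots of stage $k$ satisfy $y_{k,j}<3/m$. For each of them,

$$\partial_{k,j}F\le\tfrac1{2M}-\tfrac1M+\tfrac1{4M}=-\tfrac1{4M}.$$

Thus $\|\nabla F\|\ge1/(8m)$, which proves (11).

**Part (c).** Consider a modified oracle with a current stage $k$, initially $1$. On a query $(i,y)$, it acts as follows.

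1. It reports which slots $i$ owns in stages up to $k+1$.
2. If $i$ owns a slot of stage $k$, it discloses the position of that slot.
3. It returns the value and gradient of $F_i$, with all undisclosed slot variables inside $G_0$ and $G_i$ replaced by zero.
4. If more than $M/4$ slots of stage $k$ are now disclosed, it discloses the rest. Stage $k$ is then *finished*, and stage $k+1$ becomes current.

Since $\Psi_l(0,0)=0$ for $l\ge1$, the answers depend only on the information reported so far.

Call a query or output $y$ *lucky* if $\sigma(y)_{l,j}>1/m$ for some slot $(l,j)$ not disclosed beforehand. At a query that is not lucky, $A_l(\sigma(y))\le2$ for all $l\ge k$. Every occurrence of $\phi$ involving an undisclosed variable then has a nonpositive argument, where $\phi=\phi'=0$. So the modified oracle gives the true answers until the first lucky query.

At most $4r_0^2M$ entries of $\sigma(y)$ exceed $1/m$. Given the modified history, each undisclosed position is uniform among the coordinates not yet disclosed. There are at most $NK$ queries and outputs in total. The probability that one of them is lucky is at most

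$$NK\cdot KM\cdot\frac{4r_0^2M}{d-KM}\le\frac17 .$$

Call $l\in[K/2]$ *fast* if stage $2l$ is finished within $N/16$ queries after stage $2l-1$ becomes current. At that moment the history is independent of the owners of stage $2l$. By exchangeability, the next $\lfloor N/16\rfloor$ distinct indices queried include at most $M/16$ of these owners in expectation. By Markov's inequality, $l$ is fast with probability at most $1/4$.

The expected number of fast indices is therefore at most $K/8$. Finishing all stages within $NK/256$ queries requires at least $7K/16$ fast indices, so it has probability at most $2/7$.

Hence, with probability at least $4/7$, nothing is lucky and stage $K$ is unfinished. The output then satisfies $A_K(\sigma(y))\le2$, and (11) proves (c). ∎

### C.4 Proof of Theorem 4.4

Replacing $J$ by $-J$ and permuting indices, we may assume $p\ge n/2$. Replace $\chi$ by $\min\{\chi,N\}$; this changes neither $\psi$ nor $\min\{1,\chi\}$. Set

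$$d=\lfloor p/2\rfloor\ge n/5,\qquad\mu=\frac L{2\max\{1,\chi\}},\qquad r^2=\frac{\theta\chi}{64L}.$$

These choices give

$$\mu r^2=\theta\min\{1,\chi\}/128,\qquad\gamma Lr^2\le\theta/64,\qquad r\sqrt d\le R/8.\tag{12}$$

Take the functions $F_i$ from Lemma C.1. The integers $K,M$ are chosen in Step 5, independently of $\epsilon$, and satisfy $\kappa\le\max\{1,\chi\}$. Define $\ell>0$ by

$$\frac d{n-1}\Big(\frac{\mu\ell rg}{3200\,\theta}\Big)^2=2\epsilon .\tag{13}$$

Thus $\ell\to0$ as $\epsilon\to0$. All smallness conditions below are uniform in the random choice of the $F_i$.

**Step 1: the instance.** Partition $X$ according to the signature, and write $C=X_{12}$. For $X\in\mathcal J$, the identities $X^\top JX=XJX^\top=J$ give

$$X_{22}^\top X_{22}=I+C^\top C,\qquad X_{11}X_{11}^\top=I+CC^\top,\qquad X_{11}^\top X_{11}=I+X_{21}^\top X_{21}.\tag{14}$$

In particular, $\|X_{21}\|=\|C\|$ and $\|X\|\le1+2\|C\|$.

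Let $x$ be the last column of $C$, and put $y=(x_{d+1},\dots,x_{2d})/\ell$. Let $C^0$ have the value $r$ in the first $d$ entries of its last column, and zeros elsewhere. The starting point is the J-orthogonal matrix

$$X^0=\begin{pmatrix}(I+C^0C^{0\top})^{1/2}&C^0\\C^{0\top}&(I+C^{0\top}C^0)^{1/2}\end{pmatrix}.$$

Define

$$w_i(C)=\mu\langle C^0,C\rangle+\mu\ell^2\big(\tfrac12\|y\|^2-\tfrac1{80}F_i(y)\big),$$

$$f_i(X)=\tfrac L2\operatorname{tr}(X^\top JX)+\tfrac\mu2\|X_{22}\|_F^2-w_i(X_{12}).$$

The function $w_i$ has curvature in $[0,\mu(1+2\kappa)]\subseteq[0,3L/2]$. The trace term has curvature $L$ on the first $p$ rows and $-L$ on the others. Since $\mu\le L/2$, each $f_i$ satisfies (A-i). A query to $f_i$ can be answered with one query to $F_i$.

**Step 2: the gap and the level set.** By (14), on $\mathcal J$ the function $f$ equals a constant plus

$$\hat f(C)=\tfrac\mu2\big(\|C-C^0\|_F^2-\ell^2\|y\|^2\big)+\tfrac{\mu\ell^2}{80}F(y).$$

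The first term is nonnegative, and $\hat f(C^0)=0$. Lemma C.1(b) gives $F\ge-3K/m$. Together with (12) and (13), this yields

$$f(X^0)-\inf_{\mathcal J}f\le\frac{3\mu\ell^2K}{80m}\le c_2\,\theta\epsilon\,\frac{K\sqrt M}{\min\{1,\chi\}}\tag{15}$$

for an absolute constant $c_2\ge1$.

If $\hat f(C)\le0$, then $\|y\|\le12\sqrt K$ and $\|C-C^0\|_F=\mathcal O(\ell\sqrt K)$. So the level set satisfies $\|X\|\le1+R/4+\mathcal O(\ell\sqrt K)\le R$ for small $\ell$.

**Step 3: distant points are not $\epsilon$-BS-points.** Put

$$t=\|C-C^0\|_F,\qquad\xi=\frac\lambda{320(1+21\sqrt K/g)}<\frac12 .$$

Suppose $t\ge\xi r$, and let $\Gamma=\nabla\hat f(C)$. For small $\ell$, Lemma C.1(b) gives

$$\langle\Gamma,C-C^0\rangle\ge\tfrac{\mu\lambda}{80}t^2-\mu\ell\sqrt K\,t\ge\tfrac{\mu\lambda}{160}t^2 .$$

By (14), $\|\Gamma X_{22}^\top\|_F^2=\|\Gamma\|_F^2+\|\Gamma C^\top\|_F^2$. Consequently,

$$\tfrac{\mu\lambda}{160}t^2\le\operatorname{tr}(\Gamma C^\top)-\langle\Gamma,C^0\rangle\le(\sqrt p+\|C^0\|_F)\,\|\Gamma X_{22}^\top\|_F .$$

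Apply Lemma 3.3 to the pairs $B=\{i,p+l\}$ with $i\le p$ and $1\le l\le n-p$, using $S=[\nabla f(X)X^\top]_{BB}$. The number $\langle S,\Sigma_B\rangle$ is the derivative of $f$ along the hyperbolic rotation of these two rows. It therefore equals $(\Gamma X_{22}^\top)_{il}$.

Both $\|X\|_F$ and $\|\nabla f(X)\|_F$ are $\mathcal O(1+t)$, with constants independent of $X$ and of $\ell\le1$. So the denominators in Lemma 3.3 are $\mathcal O((1+t)^2)$, and $\mathcal E(X)$ is at least a positive constant times $t^4/(1+t)^4$.

On $t\ge\xi r$, this is bounded below by a positive number independent of $\epsilon$. Hence $\mathcal E(X)>\epsilon$ for small $\epsilon$.

**Step 4: nearby $\epsilon$-BS-points solve the auxiliary problem.** Suppose $t<\xi r$ and $\|\nabla F(y)\|\ge g$. Consider $B=\{i,d+j\}$ with $i,j\in[d]$.

Every $V\in\mathcal J_B$ is orthogonal, so $L\langle X,D_B(V)\rangle+\frac L2\|D_B(V)\|_F^2=0$. Let $v$ be the last column of $\frac1N\sum_k\nabla w_k(C)$; its other columns vanish. On $\mathcal J_B$ we then have

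$$\mathcal G(V;X,B)-f(X)=\langle S,V-I\rangle+\mathcal P_B(V),\qquad S=-v_Bx_B^\top,$$

where $v_i=\mu r$ and $v_{d+j}=\mu\ell(y_j-\partial_jF(y)/80)$.

For small $\ell$, Lemma C.1(b) gives $|v_{d+j}|\le\mu(r/2+\ell\sqrt K)\le\mu r$. Also $\|x_B\|\le3r/2$, so $\|S\|_F\le\theta$ by (12).

By (14), $\|U_B^\top X\|^2\le1+\frac92r^2$. Since $\gamma L\le\theta$, the operator defining $\mathcal P_B$ has norm at most $\theta+\gamma L(1+\frac92r^2)\le3\theta$. The denominator in Lemma 3.3 is thus at most $10\theta$. Its numerator is

$$|x_iv_{d+j}-x_{d+j}v_i|=\mu\ell\,\big|x_i\,\partial_jF(y)/80-(x_i-r)y_j\big| .$$

Lemma C.1(b) and the choice of $\xi$ give $\xi\|y\|\le\|\nabla F(y)\|/320$. For fixed $i$, the vector of these numerators over $j$ therefore has norm at least

$$\mu\ell r\big(\|\nabla F(y)\|/160-\xi\|y\|\big)\ge\mu\ell rg/320 .$$

Summing squares over $i\in[d]$ and using (13), we obtain $\mathcal E(X)\ge2\epsilon$.

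Steps 3 and 4 show that every $\epsilon$-BS-point yields a vector $y$ with $\|\nabla F(y)\|<g$.

**Step 5: the choice of $K$ and $M$.** If $\tau\psi\ge4c_2N$, use case (I) of Lemma C.1. Take $M=\lceil N/\max\{1,\chi\}\rceil$, and let $K$ be the largest even integer not exceeding $\tau\psi/(2c_2N)$. Since $\sqrt M/\min\{1,\chi\}\le2N/\psi$, the gap (15) is at most $\tau\theta\epsilon$.

Otherwise use case (II). The gap is again at most $\tau\theta\epsilon$, provided $c_0\ge c_2$.

In both cases $\Lambda/(1+4c_2)\le NK\le\Lambda$. The dimension condition of Lemma C.1 holds if $c_0\ge5\cdot10^6$. Part (c) of that lemma proves the theorem, with $c_1=1/(256(1+4c_2))$.

**The scalar model.** Let $\gamma=0$ and $\vartheta=2\theta\ge2LR^2$. Only Step 4 changes. The matrix $S$ gains the symmetric term $LU_B^\top XX^\top U_B$, which does not affect $\langle S,\Sigma_B\rangle$.

In that step $\|X\|\le1+3R/8\le R$. Hence $\|S\|_F\le\theta+\sqrt2LR^2\le3\theta$, while $\|\mathcal A\|=2\theta$. The denominator is still at most $10\theta$, and the rest of the proof is unchanged. ∎
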